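# Sliced Orlicz-Wasserstein between Separated Measures: Slicing Can Make Estimation Exponentially Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Nguyen found the minimax rates for estimating the sliced Orlicz-Wasserstein (SOW) distance on a compact set. For exponential Orlicz functions these rates are logarithmic. We determine how far they improve when the two measures are at distance at least $\rho$, an assumption that restores the rate $n^{-1/2}$ for the sliced Wasserstein distance and for SOW on the line. In every dimension $d\ge2$ and for every Orlicz function $\phi$, separation only raises the exponent $p$ in the rate function to $p+1/\kappa_\phi(\rho)$, up to constant factors in $\rho$, where $\kappa_\phi$ is explicit. For $\phi(t)\propto e^{t^2}-1$ and $p=2$, the minimax risk is $(\log n)^{-1-\Theta(\rho^2)}$, although the unsliced distance between the same measures can be estimated at a polynomial rate. In the plane, for rapidly growing $\phi$, we find the exact rate, whose exponent is a step function of $\rho$. The proofs rest on a sharp bound for the measure of the directions along which two separated measures almost agree.

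## 1 Introduction

A main reason for slicing a transport distance is statistical. An average over one-dimensional projections inherits the sample complexity of the line [11]. The Orlicz-Wasserstein (OW) distance [14, 6] serves a different purpose: a rapidly growing Orlicz function $\phi$ makes it react to small masses that travel far. Tran and Nguyen [16] combined the two ideas in the sliced Orlicz-Wasserstein (SOW) distance and proved that its plug-in estimator is minimax optimal on compact sets. Their experiments use the outer exponent $p=2$ and
$$\phi_1(t)=\frac{t^2+t^4}{2},\qquad \phi_2(t)=\frac{e^{t^2}-1}{e-1}.$$
For these functions, their rates for the squared distance are $n^{-1/4}$ and $1/\log n$.

The pairs behind these two lower bounds merge as $n$ grows. When SOW is used to score a generative model, however, the model and the data are typically a fixed distance apart, and one would expect much faster rates. For separated, compactly supported measures, the sliced Wasserstein (SW) distance can be estimated at rate $n^{-1/2}$ [12, Proposition 1]. We check below that the same holds for every OW distance on the line.

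We show that this expectation fails for SOW when $d\ge2$. Two distant measures can have equal projections in some direction, and near that direction the estimation problem is as hard as for equal measures. Such directions are rare, but their errors can dominate the average. We make three contributions.

1. We bound the measure of the directions along which a $\rho$-separated pair is $t$-close. We construct pairs showing that the exponent of $t$ is sharp for every $\phi$, up to constant factors in $\rho$.

2. We derive upper and lower minimax bounds for separated pairs, uniformly in $\phi$, $\rho$ and the sample sizes. The two rates above improve only to $n^{-1/4-\Theta(\rho)}$ and $(\log n)^{-1-\Theta(\rho^2)}$. In the plane we obtain the exact exponents.

3. We show that the unsliced OW distance has a polynomial rate on the same classes, so slicing causes the loss. A single Luxemburg norm over directions and quantiles restores the rate $n^{-1/2}$.

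Minimax bounds for SW appear in [10, 15]. Tran [15] obtains slow rates for distinct measures, but these are caused by heavy tails and disappear under compact support. The closest work to our first contribution is by Cholaquidis [4]. He uses Remez inequalities to obtain sharp logarithmic $\operatorname W_1$ stability for recovering a measure from a restricted set of directions. For $\phi(t)=t$, our Theorem 1 reflects the same phenomenon. Here we need its dependence on $\phi$, and a single pair that is extremal at all scales $t$. We also rely on the moment comparison theorem of Rigollet and Weed [13], which extends a bound of Kong and Valiant [9].

**Organization.** Section 2 recalls definitions and known rates. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendices.

**Notation.** Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$ unless stated otherwise, and let $\mathcal P(B)$ be the set of probability measures on $B$. The uniform law on $\mathbb S^{d-1}$ is $\sigma$. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\mu^\theta$, and $F_\alpha^{-1}$ is the quantile function of $\alpha$. The empirical measures $\widehat\mu_n,\widehat\nu_m$ come from independent samples of sizes $n\le m$, and we set $h=n^{-1/2}$. Subscripts on $\lesssim$, $\asymp$ and constants list the parameters they depend on. Monotonicity is meant in the weak sense.

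## 2 Background

**OW and SOW distances.** An Orlicz function $\phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\phi(0)=0$. We normalize $\phi(1)=1$ by rescaling the argument, which multiplies all distances by a constant. On a probability space, the Luxemburg norm
$$\|f\|_\phi=\inf\Big\{\lambda>0:\int\phi(|f|/\lambda)\le1\Big\}$$
then satisfies $\|f\|_1\le\|f\|_\phi\le\|f\|_\infty$. The distance $\operatorname W_\phi$ is the least Luxemburg norm of the displacement over all couplings. On the line, $\operatorname W_\phi(\alpha,\beta)=\|F_\alpha^{-1}-F_\beta^{-1}\|_\phi$. For $\mu,\nu\in\mathcal P(B)$ and $p\ge1$, write
$$\Delta_\theta=F_{\mu^\theta}^{-1}-F_{\nu^\theta}^{-1},\qquad w(\theta)=\|\Delta_\theta\|_\phi,\qquad \operatorname{SOW}_{\phi,p}^p(\mu,\nu)=\int w^p\,\mathrm d\sigma .$$
The function $w$ is continuous, $\operatorname{SOW}_{\phi,p}\le\operatorname W_\phi$, and $\operatorname{SOW}_{\phi,p}$ metrizes weak convergence on $\mathcal P(B)$ [16]. The choice $\phi(t)=t^q$ gives the two-parameter sliced metrics of [8].

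**Fundamental function.** Put $\omega(u)=1/\phi^{-1}(1/u)$ for $0<u\le1$. This function is increasing, and $\omega(cu)\ge c\,\omega(u)$ for $0<c\le1$. If every coupling of $\alpha$ and $\beta$ moves mass at least $u$ over distance at least $\ell$, then
$$\operatorname W_\phi(\alpha,\beta)\ge\ell\,\omega(u).\tag{1}$$

**Known rates.** For $\alpha\in\mathcal P([-1,1])$, [1, Theorem 3.2] and [16, Theorem 2] give
$$\mathbb E\operatorname W_1(\widehat\alpha_n,\alpha)\le h,\qquad \mathbb E\operatorname W_\phi^p(\widehat\alpha_n,\alpha)\lesssim_p\omega(h)^p.\tag{2}$$
For $s\ge1$, define the rate function
$$\Psi_s(h)=h\max_{h\le v\le1}\frac{\omega(v)^s}{v}=h\max_{\omega(h)\le t\le1}t^s\phi(1/t).$$
It decreases in $s$. It is the function $\psi^\sharp_{\phi,s}$ of [16], which is within a factor two of $\psi^{\mathrm{cav}}_{\phi,s}$. By [16, Theorem 4], the minimax risk for $\operatorname{SOW}_{\phi,p}^p$ over $\mathcal P(B)^2$ is $\asymp_{d,p}\Psi_p(h)$.

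## 3 SOW between Separated Measures

### 3.1 Definitions

For $\rho>0$, let
$$\mathcal S_\rho=\{(\mu,\nu)\in\mathcal P(B)^2:\operatorname{SOW}_{\phi,p}(\mu,\nu)\ge\rho\},$$
$$R_{n,m}(\rho)=\inf_{\widehat T}\sup_{(\mu,\nu)\in\mathcal S_\rho}\mathbb E\big|\widehat T-\operatorname{SOW}_{\phi,p}^p(\mu,\nu)\big|.$$
Let $R^{\mathrm{plug}}_{n,m}(\rho)$ be the same supremum for $\widehat T=\operatorname{SOW}_{\phi,p}^p(\widehat\mu_n,\widehat\nu_m)$. Since $x\mapsto x^p$ is bi-Lipschitz on $[\rho,2]$, the minimax risk for the distance itself has the same order as $R_{n,m}(\rho)$ when $\rho$ is fixed.

We call $\theta$ a *blind direction* of the pair if $\mu^\theta=\nu^\theta$. Blind directions already matter when one measure is a translate of the other.

**Example 1.** Let $\xi$ be any probability measure on $B/8$, for instance a Dirac mass or a smooth bump. Put
$$\mu_v=\xi*\big[(\tfrac12+v)\delta_{e_1/2}+(\tfrac12-v)\delta_{-e_1/2}\big],$$
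and let $\nu$ be the translate of $\mu_0$ by $e_2/4$. Every estimator has risk at least $c_{d,p}\,\omega(h)^{p+1}-ph$ at one of the pairs $(\mu_0,\nu)$ and $(\mu_{h/4},\nu)$; see Appendix C. For $p=2$, this has order $n^{-3/8}$ under $\phi_1$ and $(\log n)^{-3/2}$ under $\phi_2$.

In this example $w$ vanishes to first order. The worst pairs make it vanish to a much higher order, governed by the following quantity.

**Definition 1.** For $0<\rho\le1/3$, let
$$\kappa_\phi(\rho)=\frac1\rho\max_{1\le t\le1/\rho}\frac{\log\phi(t)}{t}.$$

Since $\phi(3)\ge3$, we have $\kappa_\phi(\rho)\ge1/(3\rho)\ge1$. Moreover, $\kappa_{\phi_1}(\rho)\asymp\rho^{-1}$ and $\kappa_{\phi_2}(\rho)\asymp\rho^{-2}$.

Below, $a\in(0,1)$ is a universal constant and $A\ge1$ depends only on $d$. Both are fixed in Appendix A. **In Theorems 1–3 and Corollary 1 we assume $0<\rho\le1/(3A)$.**

### 3.2 Geometric Properties

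We first quantify how many directions can be almost blind.

**Theorem 1.**

(i) *Let $k=\lceil\kappa_\phi(a\rho)\rceil$. For every pair in $\mathcal S_\rho$ and every $t>0$,*
$$\sigma\{w\le t\}\le\sigma\{\theta:\operatorname W_1(\mu^\theta,\nu^\theta)\le t\}\le16d\,t^{1/k}.$$

(ii) *Some pair in $\mathcal S_\rho$ satisfies $\sigma\{w\le t\}\gtrsim_d t^{1/\kappa_\phi(A\rho)}$ for all $t\in(0,1]$.*

For (i), separation forces a moment of order at most $k$ to differ, and this difference is a polynomial in $\theta$. For (ii), we place a small mass of one measure inside gaps of the other while matching many moments, and then smooth in the orthogonal direction. The proof is in Appendix A.

### 3.3 Statistical Properties

Part (i) improves the rate $\Psi_p(h)$ of [16].

**Theorem 2.** *For every Orlicz function $\phi$ and all $n\le m$,*
$$R^{\mathrm{plug}}_{n,m}(\rho)\lesssim_{d,p}\Psi_{p+1/(4\kappa_\phi(a\rho))}(n^{-1/2}).$$

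The proof is in Appendix B.

### 3.4 Minimax Optimality

Our main result is that no estimator gains more, apart from constant factors in $\rho$.

**Theorem 3.** *For every Orlicz function $\phi$ and all $n\le m$,*
$$R_{n,m}(\rho)\gtrsim_{d,p}\Psi_{p+1/\kappa_\phi(A\rho)}(n^{-1/2}).$$
*The bound holds even if $\nu$ is known and $\mu$ is known up to the weights of two atoms.*

**Corollary 1.**

(i) *$R_{n,n}(\rho)=\mathcal O(n^{-1/2})$ for every fixed $\rho$ if and only if $\limsup_{t\to\infty}\log\phi(t)/\log t\le p$.*

(ii) *If $\log\phi(t)/\log t\to\infty$, then $n^\varepsilon R_{n,n}(\rho)\to\infty$ for every $\varepsilon>0$.*

(iii) *For $p=2$ and $n\ge3$, with constants depending only on $d$,*
$$n^{-1/4-C\rho}\lesssim R_{n,m}(\rho)\lesssim n^{-1/4-c\rho}\qquad\text{if }\phi=\phi_1,$$
$$(\log n)^{-1-C\rho^2}\lesssim R_{n,m}(\rho)\lesssim(\log n)^{-1-c\rho^2}\qquad\text{if }\phi=\phi_2.$$

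Both results are proved in Appendix C. In the plane we can identify the exponent exactly.

**Definition 2.** Let $d=2$ and $k\ge1$. A pair has *contact of order $k$* in the direction $e$ if, in orthonormal coordinates $(x,y)$ with first axis $e$,
$$\int x^iy^l\,\mathrm d(\mu-\nu)=0\qquad\text{for all }i\ge0\text{ and }0\le l<k.$$
Let $\rho_k$ be the supremum of $\operatorname{SOW}_{\phi,p}$ over the pairs in $\mathcal P(B)^2$ that have such a contact.

Equivalently, the two measures share the law of $x$ and the first $k-1$ conditional moments of $y$ given $x$.

**Theorem 4.** *Let $d=2$, and suppose that $\phi(t)/t^q$ is eventually increasing for some $q>p+1$. The numbers $\rho_k$ are positive and decrease to zero. If $\rho_{k+1}<\rho<\rho_k$, then for all large $n$,*
$$R_{n,m}(\rho)\asymp R_{n,m}^{\mathrm{plug}}(\rho)\asymp\omega(n^{-1/2})^{p+1/k},$$
*with constants depending on $\phi$, $p$ and $\rho$.*

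The hypothesis holds for $\phi_1$ and $\phi_2$ with $p=2$. The proof is in Appendix D.

### 3.5 Comparison with Other Orlicz Distances

Define a joint variant by
$$\operatorname{JOW}_\phi(\mu,\nu)=\big\|(\theta,u)\mapsto\Delta_\theta(u)\big\|_\phi,$$
where the norm is taken under $\sigma\otimes\mathrm du$. Like SOW, it equals $\operatorname{SW}_p$ when $\phi(t)=t^p$.

**Proposition 1.** *Let $d\ge1$, $\rho>0$ and $\mu,\nu\in\mathcal P(B)$.*

(i) *If $\operatorname W_\phi(\mu,\nu)\ge\rho$, then*
$$|\operatorname W_\phi(\widehat\mu_n,\widehat\nu_m)-\operatorname W_\phi(\mu,\nu)|\le\phi(4/\rho)\big[\operatorname W_1(\widehat\mu_n,\mu)+\operatorname W_1(\widehat\nu_m,\nu)\big].$$

(ii) *If $\operatorname{JOW}_\phi(\mu,\nu)\ge\rho$, then*
$$\mathbb E|\operatorname{JOW}_\phi(\widehat\mu_n,\widehat\nu_m)-\operatorname{JOW}_\phi(\mu,\nu)|\le2\phi(4/\rho)\,n^{-1/2}.$$

The proof is in Appendix B. By [5, Theorem 1], the expected error in (i) is $\mathcal O(n^{-1/2})$ for $d=1$, $\mathcal O(n^{-1/2}\log n)$ for $d=2$, and $\mathcal O(n^{-1/d})$ for $d\ge3$.

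**Remark 1.** Fix $d\ge2$, $\phi=\phi_2$, $p=2$ and $\rho\le1/(3A)$. On $\mathcal S_\rho$ we have $\operatorname W_\phi\ge\rho$, and Theorem 1(i) gives $\operatorname{JOW}_\phi\ge\operatorname{SW}_1\ge\frac12(32d)^{-k}$. Hence, on this one class and as $\varepsilon\to0$, accuracy $\varepsilon$ costs $\mathcal O(\varepsilon^{-2})$ samples for JOW and polynomially many for OW. By Theorem 3, it costs at least $\exp(c\,\varepsilon^{-2/3})$ samples for SOW.

## 4 Conclusion

Separation improves the minimax rate of SOW only through a small increase in one exponent. The obstruction comes from normalizing the Orlicz cost separately in each direction, and joint normalization removes it. For $d\ge3$, we determine the exponent only up to constant factors in $\rho$, and its exact value is open. Our hard pairs have disconnected supports, so the optimal rates for densities bounded below on a convex body also remain open.

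## Appendix A. Proofs for Geometric Properties

### A.1 Proof of Theorem 1(i)

We use two published results.

- **Moment comparison** [13, Theorem 4]. There is a universal $C_0\ge1$ such that, for compactly supported $\alpha,\beta\in\mathcal P(\mathbb R)$ and $r\ge1$,
$$\operatorname W_r(\alpha,\beta)\le C_0\,r\,\sup_{j\ge1}\frac1j\Big|\int x^j\,\mathrm d(\alpha-\beta)\Big|^{1/j}.$$
- **Remez inequality** [2]. If $P$ is a polynomial of degree at most $k$ and $E\subset B$ has positive volume, then
$$\sup_B|P|\le(4d|B|/|E|)^k\sup_E|P|.$$

**Lemma 1.** *Let $0<\eta\le1/3$, and let $k\ge\kappa_\phi(\eta)$ be an integer. If the moments of orders $1,\dots,k$ of $\alpha,\beta\in\mathcal P([-1,1])$ differ by at most $e^{-k}$, then $\operatorname W_\phi(\alpha,\beta)\le8eC_0\eta$.*

*Proof.* We have $e^{-k/j}/j\le1/k$ for $j\le k$, and $2^{1/j}/j\le2/k$ for $j>k$. Hence $\operatorname W_r(\alpha,\beta)\le2C_0r/k$ for every $r\ge1$.

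The function $V=|F_\alpha^{-1}-F_\beta^{-1}|/(4eC_0)$ takes values in $[0,1]$. For integers $r\ge1$,
$$\int(kV)^r\le\Big(\frac r{2e}\Big)^r\le2^{-r}r!,$$
so $\int e^{kV}\le2$. Definition 1 gives $\phi(V/\eta)\le e^{kV}$ where $V\ge\eta$, and the same bound is trivial where $V<\eta$. By convexity, $\int\phi(V/(2\eta))\le1$. ∎

Set $a=1/(24C_0)$. For a pair $(\mu,\nu)$, define the homogeneous polynomials
$$P_j(z)=\int(z^\top x)^j\,\mathrm d(\mu-\nu)(x).$$
Since $x^j$ is $j$-Lipschitz on $[-1,1]$,
$$|P_j(\theta)|\le j\operatorname W_1(\mu^\theta,\nu^\theta)\le j\,w(\theta).\tag{3}$$

If the pair lies in $\mathcal S_\rho$, some $\theta_0$ has $w(\theta_0)\ge\rho>8eC_0a\rho$. By Lemma 1, $|P_j(\theta_0)|>e^{-k}$ for some $j\le k$.

Let $\Sigma=\{\theta:\operatorname W_1(\mu^\theta,\nu^\theta)\le t\}$, and assume $\sigma(\Sigma)>0$. The cone $E=\{r\theta:0\le r\le1,\ \theta\in\Sigma\}$ has relative volume $\sigma(\Sigma)$, and $|P_j|\le kt$ on $E$. The Remez inequality gives $e^{-k}\le(4d/\sigma(\Sigma))^k\,kt$. Therefore
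$$\sigma(\Sigma)\le4de\,k^{1/k}t^{1/k}\le16d\,t^{1/k}.\qquad∎$$

### A.2 An extremal pair

In this subsection $N$ is a positive multiple of $12$, $j\ge2$ is an integer, and $k=Nj$.

**Lemma 2.** *There are symmetric random variables $Y,Y'\in[-1,1]$ with equal moments up to order $k$, and a finite set $\Lambda\subset[1/2,1]$, such that*
$$\mathbb P(Y\in\Lambda)\ge\frac{(4e)^{-j}}{12},\qquad \operatorname{dist}(Y',\Lambda)\ge\frac1{2N}\quad\text{almost surely}.$$

*Proof.* Let $L_0,\dots,L_j$ be the Lagrange polynomials for the nodes $z_i=-i/j$. The signed measure $\delta_1-\sum_iL_i(1)\delta_{z_i}$ annihilates all polynomials of degree at most $j$, and
$$\sum_i|L_i(1)|\le\sum_i\frac{(2j)^j}{i!\,(j-i)!}=\frac{(4j)^j}{j!}\le(4e)^j.$$
Normalize its positive and negative parts to obtain the laws of $\zeta$ and $\zeta'$. These variables share their first $j$ moments, $\mathbb P(\zeta=1)\ge(4e)^{-j}$, and $\zeta'\in[-1,0]$.

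Let $I$ be independent of them and uniform on $\{0,\dots,N-1\}$. Put
$$Y=\cos\frac{\arccos\zeta+2\pi I}{N},$$
and define $Y'$ from $\zeta'$ in the same way. Both are symmetric because $N$ is even.

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Averaging over $I$ shows that $\mathbb E\mathsf T_r(Y)$ equals $\mathbb E\mathsf T_{r/N}(\zeta)$ if $N$ divides $r$, and equals zero otherwise. The same holds for $Y'$, so the moments agree up to order $Nj$.

Take $\Lambda=\{\cos(2\pi i/N):N/12\le i\le N/6\}$. Considering the event $\zeta=1$ gives the first bound. For the second, write $Y'=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Since $\cos N\vartheta=\zeta'\le0$, the angle $\vartheta$ is at distance at least $\pi/(2N)$ from $2\pi\mathbb Z/N$. The angles defining $\Lambda$ lie in $[\pi/6,\pi/3]$. Within $\pi/(2N)$ of this interval, the sine is at least $\sin(\pi/8)>1/\pi$. The second bound follows. ∎

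We next need a variable that is both concentrated and very smooth. We use a band-limited kernel and the classical cutoff of [7, Sections 1.3–1.4].

**Lemma 3.** *There is a symmetric random variable $Z\in[-1,1]$ with $\mathbb P(|Z|>1/N)\le256^{-j}$, whose distribution function $H$ is $C^k$ and satisfies $\|H^{(k)}\|_\infty\le2(36k)^k$.*

*Proof.* Let $g$ be the probability density proportional to $(\sin(4Nx)/(4Nx))^{8j}$. Its Fourier transform is bounded by one and supported in $[-32k,32k]$. Hence $\|g^{(i)}\|_\infty\le(32k)^{i+1}$. Since $\sin^2 1\ge1/2$,
$$\int_{|x|>1/N}g\le\frac{\int_4^\infty y^{-8j}\,\mathrm dy}{(\sin1)^{8j}}\le2^{-12j}.$$

Let $\chi$ be the convolution of $\mathbf 1_{[-3/4,3/4]}$ with $k$ copies of the uniform density on $[-1/(4k),1/(4k)]$. Then $\chi$ is even and $C^{k-1}$, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Also $\|\chi^{(i)}\|_\infty\le(4k)^i$ for $0\le i<k$.

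Give $Z$ the density $\chi g/\int\chi g$. The denominator is at least $1/2$, which proves the tail bound. Leibniz's rule gives $\|H^{(k)}\|_\infty\le2\cdot32k\,(36k)^{k-1}$. ∎

**Lemma 4.** *Suppose that $\alpha,\beta\in\mathcal P(\mathbb R)$ agree outside a compact interval $J$, and that both dominate $c>0$ times Lebesgue measure on $J$. Then $\|F_\alpha^{-1}-F_\beta^{-1}\|_\infty\le\|F_\alpha-F_\beta\|_\infty/c$.*

*Proof.* Suppose that $x=F_\alpha^{-1}(u)<y=F_\beta^{-1}(u)$. On $[x,y)$ we have $F_\beta<u\le F_\alpha$, so $[x,y)\subset J$. Hence
$$F_\alpha(x)-F_\beta(x)\ge F_\beta(y-)-F_\beta(x)\ge c(y-x).$$
The other case is symmetric. ∎

Take $Z$ independent of $Y$ and $Y'$, and let $U$ be uniform on $[-2,2]$. Define
$$\mu=\frac14\Big[\operatorname{Law}\Big(\frac{Ze_1+Ye_2}4\Big)+\operatorname{Law}\Big(\frac{Ue_1}4\Big)+\delta_{e_1}+\delta_{-e_1}\Big],\tag{4}$$
and define $\nu$ by replacing $Y$ with $Y'$. Both measures lie in $\mathcal P(B)$ and are invariant under $x\mapsto-x$. For $0<t\le1$, let
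$$\Gamma(t)=\{\theta:|\theta_1|\ge1/2,\ |\theta_2|\le t^{1/k}/400\}.$$
Then $\sigma(\Gamma(t))\gtrsim_d t^{1/k}$.

**Lemma 5.** *The pair (4) satisfies $\operatorname{SOW}_{\phi,p}(\mu,\nu)\ge c_d\,\omega(e^{-5j})/N$, and $w\le t/8$ on $\Gamma(t)$.*

*Proof. Separation.* Let $\theta_2\ne0$ and $|\theta_1|\le|\theta_2|/16$. Multiply both projections by $4/\theta_2$. The first components become the laws of $Y+(\theta_1/\theta_2)Z$ and $Y'+(\theta_1/\theta_2)Z$. All other components lie in $[-1/4,1/4]$.

Put $b=(4e)^{-j}/12$. Since $j\ge2$, we have $256^{-j}\le b/4$ and $b/8\ge e^{-5j}$. By Lemmas 2 and 3:

- the rescaled $\mu^\theta$ gives mass at least $3b/16$ to the points within $1/(16N)$ of $\Lambda$;
- the rescaled $\nu^\theta$ gives mass at most $b/16$ to the points at distance less than $7/(16N)$ from $\Lambda$.

Every coupling therefore moves mass at least $b/8$ over distance at least $3/(8N)$. By (1),
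$$w(\theta)\ge\frac{3|\theta_2|}{32N}\,\omega(e^{-5j}).$$
Integrate over these directions and use $\operatorname{SOW}_{\phi,p}\ge\int w\,\mathrm d\sigma$.

*Almost blind directions.* Let $\theta\in\Gamma(t)$ and $\tau=\theta_2/\theta_1$, so that $|\tau|\le t^{1/k}/200$. Multiply both projections by $4/\theta_1$. The first becomes
$$\tfrac14\big[\operatorname{Law}(Z+\tau Y)+\operatorname{Law}(U)+\delta_4+\delta_{-4}\big],\tag{5}$$
and the second is the same with $Y'$. By Taylor's formula and the equality of moments, their distribution functions differ at any point $x$ by
$$\tfrac14|\mathbb EH(x-\tau Y)-\mathbb EH(x-\tau Y')|\le\frac{(36k|\tau|)^k}{k!}\le(100|\tau|)^k\le2^{-k}t.$$
Apply Lemma 4 with $J=[-2,2]$ and $c=1/16$, and undo the scaling. This gives $w(\theta)\le4\cdot2^{-k}t\le t/8$, since $k\ge24$. ∎

### A.3 Proof of Theorem 1(ii)

Set $A=\max\{1,24e^{10}/c_d\}$, with $c_d$ from Lemma 5. Write $\eta=A\rho$ and $\kappa=\kappa_\phi(\eta)$. Let $t_*$ attain the maximum defining $\kappa$, and put $\ell=\eta t_*\le1$. Then $\phi(t_*)=e^{\kappa\ell}$, so $\omega(e^{-\kappa\ell})=\eta/\ell$. Choose
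$$N=12\lceil1/\ell\rceil\le24/\ell,\qquad j=\lfloor\kappa\ell/5\rfloor+2.$$
Then $Nj\ge\kappa$ and $\omega(e^{-5j})\ge e^{-10}\eta/\ell$. By Lemma 5, the pair (4) satisfies
$$(\mu,\nu)\in\mathcal S_\rho,\qquad k\ge\kappa_\phi(A\rho).\tag{6}$$
Finally, $\sigma\{w\le t\}\ge\sigma(\Gamma(t))\gtrsim_d t^{1/k}\ge t^{1/\kappa}$. ∎

## Appendix B. Proofs for Statistical Properties

The next lemma is a local counterpart of the perturbation bound in [16, Proposition 6].

**Lemma 6.** *Let $f,g$ be measurable functions with values in $[0,2]$ on a probability space. If $\lambda=\|f\|_\phi\ge\|g\|_\phi$ and $\lambda>0$, then*
$$\|f\|_\phi-\|g\|_\phi\le\frac\lambda2\,\phi(4/\lambda)\,\|f-g\|_1.$$

*Proof.* Since $f$ is bounded, $\int\phi(f/\lambda)=1$. Convexity gives $\int\phi(g/\lambda)\le\|g\|_\phi/\lambda$. It also shows that $x\mapsto\phi(x/\lambda)$ is $\frac12\phi(4/\lambda)$-Lipschitz on $[0,2]$. Subtracting the two integrals proves the claim. ∎

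**Proof of Theorem 2.** Let $\widehat\Delta_\theta$ and $\widehat w$ be the empirical versions of $\Delta_\theta$ and $w$. Put
$$G(t)=\max_{t\le r\le1}r^p\phi(1/r).$$
By (2), $\mathbb E\|\widehat\Delta_\theta-\Delta_\theta\|_1\le2h$.

Suppose that $w(\theta)>0$. Apply Lemma 6 to $|\widehat\Delta_\theta|$ and $|\Delta_\theta|$, in the appropriate order, with $\lambda=\max\{w,\widehat w\}\in[w,2]$. Since $|\widehat w^p-w^p|\le p\lambda^{p-1}|\widehat w-w|$, we obtain
$$\mathbb E|\widehat w^p-w^p|\le p4^p\,h\,G(w/4).$$
If $w(\theta)\le4\omega(h)$, the triangle inequality and (2) give instead
$$\mathbb E|\widehat w^p-w^p|\lesssim_p\omega(h)^p\le h\,G(\omega(h)).$$
Writing $t_\theta=\max\{w(\theta)/4,\omega(h)\}$, we conclude that for every pair,
$$\mathbb E\big|\operatorname{SOW}_{\phi,p}^p(\widehat\mu_n,\widehat\nu_m)-\operatorname{SOW}_{\phi,p}^p(\mu,\nu)\big|\lesssim_p\int h\,G(t_\theta)\,\mathrm d\sigma(\theta).\tag{7}$$

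Now let $k=\lceil\kappa_\phi(a\rho)\rceil$ and $\gamma=1/(2k)$. By the definition of $\Psi$, we have $hG(t_\theta)\le t_\theta^{-\gamma}\Psi_{p+\gamma}(h)$. On $\mathcal S_\rho$, Theorem 1(i) gives $\sigma\{w^{-\gamma}\ge x\}\le16d\,x^{-2}$. Hence
$$\int t_\theta^{-\gamma}\,\mathrm d\sigma\le4^\gamma\int w^{-\gamma}\,\mathrm d\sigma\le2(1+16d).$$
Since $\gamma\ge1/(4\kappa_\phi(a\rho))$, the theorem follows. ∎

**Proof of Proposition 1.** For (i), consider the population pair and the empirical pair. Let $(X_1,X_2)$ be an optimal coupling for the one with the smaller OW distance; it exists by compactness. Glue to it $\operatorname W_1$-optimal couplings $(X_1,X_1')$ and $(X_2,X_2')$ with the corresponding members of the other pair.

Put $f=\|X_1'-X_2'\|$ and $g=\|X_1-X_2\|$. Then $\|f\|_\phi$ is at least the larger OW distance, so it lies in $[\rho,2]$. Also, $\|f-g\|_1$ is at most the sum of the two $\operatorname W_1$ distances. Lemma 6 gives (i).

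For (ii), apply Lemma 6 to $|\widehat\Delta|$ and $|\Delta|$ under $\sigma\otimes\mathrm du$, and use (2). ∎

## Appendix C. Proofs for Minimax Optimality

We use Le Cam's method in the following form [17, Chapter 2]. If $n\chi^2(\mu'\|\mu)\le1/2$, then every estimator has risk at least
$$\tfrac18\big|\operatorname{SOW}_{\phi,p}^p(\mu',\nu)-\operatorname{SOW}_{\phi,p}^p(\mu,\nu)\big|\tag{8}$$
at one of the two pairs. Indeed, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$.

For a family $(\mu_v,\nu)$, we write $w_v(\theta)=\operatorname W_\phi(\mu_v^\theta,\nu^\theta)$ and $T(v)=\int w_v^p\,\mathrm d\sigma$.

**Proof for Example 1.** Here $w_0=|\theta_2|/4$. Comparing means gives $w_v\ge w_0-v$, so $w_v^p\ge w_0^p-pv$ in every direction.

If $|\theta_1|\ge1/2$, the two projected clusters are at least $1/4$ apart. By (1) and the triangle inequality, $w_v\ge\omega(v)/4-w_0$. If also $|\theta_2|\le\omega(v)/4$, then $w_v\ge3\omega(v)/16$ and $w_0\le\omega(v)/16$. These directions have measure $\gtrsim_d\omega(v)$. Therefore
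$$T(v)-T(0)\ge c_{d,p}\,\omega(v)^{p+1}-pv.$$
Since $\chi^2(\mu_v\|\mu_0)=4v^2$, we may apply (8) with $v=h/4$. ∎

**Proof of Theorem 3.** Take the pair (4) satisfying (6), and put $s=p+1/k$. For $|v|\le1/8$, define
$$\mu_v=\mu+v(\delta_{e_1}-\delta_{-e_1}).$$

*No projected distance decreases.* The reflection $x\mapsto-x$ fixes $\nu$ and exchanges $\mu_v$ with $\mu_{-v}$. Hence $w_v=w_{-v}$. Average optimal couplings of $(\mu_v^\theta,\nu^\theta)$ and $(\mu_{-v}^\theta,\nu^\theta)$. The result couples $\mu_0^\theta$ with $\nu^\theta$, and its displacement has Luxemburg norm at most $w_v(\theta)$. Thus $w_v\ge w_0$ everywhere. In particular, every pair $(\mu_v,\nu)$ lies in $\mathcal S_\rho$.

*Almost blind directions give an increase.* Let $v>0$ and $\theta\in\Gamma(\omega(v))$. The measure $\mu_v^\theta$ has mass $1/4+v$ at the point $\theta_1$. By (5), $\nu^\theta$ has mass $1/4$ there, and its remaining mass is at distance at least $|\theta_1|/2\ge1/4$. So $w_v(\theta)\ge\omega(v)/4$ by (1), whereas $w_0(\theta)\le\omega(v)/8$ by Lemma 5. Consequently,
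$$T(v)-T(0)\ge8^{-p}\,\omega(v)^p\,\sigma\big(\Gamma(\omega(v))\big)\gtrsim_{d,p}\omega(v)^s.\tag{9}$$

*Choice of two points.* We use the subdivision argument of [16]. Let $v_*\in[h,1]$ maximize $\omega(v)^s/v$. Divide $[0,v_*/8]$ into $\lceil v_*/h\rceil\le2v_*/h$ equal intervals, each of length at most $h/8$. By (9), and since $s\le p+1$, one of these intervals $[v,v']$ satisfies
$$T(v')-T(v)\gtrsim_{d,p}\frac h{v_*}\,\omega(v_*/8)^s\gtrsim_p\Psi_s(h).$$
The measures $\mu_v$ and $\mu_{v'}$ differ only at two atoms, each of mass at least $1/8$. Hence $\chi^2(\mu_{v'}\|\mu_v)\le16(h/8)^2=1/(4n)$.

Now (8) gives $R_{n,m}(\rho)\gtrsim_{d,p}\Psi_s(h)$. The theorem follows because $s\le p+1/\kappa_\phi(A\rho)$. ∎

**Proof of Corollary 1.** We have
$$\frac{\Psi_s(h)}h=\max_{1\le x\le\phi^{-1}(1/h)}\frac{\phi(x)}{x^s}.$$
This is bounded in $n$ exactly when $\phi(x)=\mathcal O(x^s)$. The exponents in Theorems 2 and 3 lie in $(p,p+1]$ and tend to $p$ as $\rho\to0$. This proves (i).

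Under the hypothesis of (ii), $\Psi_s(h)\ge\omega(h)^{p+1}=n^{-o(1)}$ for $s\le p+1$.

For (iii), uniformly in $s\in[2,3]$, we have $\Psi_s(h)\asymp n^{-s/8}$ for $\phi_1$ and $\Psi_s(h)\asymp(\log n)^{-s/2}$ for $\phi_2$. It remains to insert $\kappa_{\phi_1}(\rho)\asymp\rho^{-1}$ and $\kappa_{\phi_2}(\rho)\asymp\rho^{-2}$. ∎

## Appendix D. Proof of Theorem 4

Constants in this appendix may depend on $\phi$, $p$ and $\rho$.

### D.1 The thresholds

The sequence $(\rho_k)$ is decreasing by definition. Two distinct measures on the $y$-axis with the same first $k$ moments have contact of order $k$ in the direction $e_1$. Lemma 2 supplies such measures, so $\rho_k>0$.

Contact of order $k+1$ implies that, in every direction, the two projections have the same first $k$ moments. Lemma 1 then shows that $\rho_k\to0$.

### D.2 Upper bound for $\rho>\rho_{k+1}$

In the coordinates of Definition 2,
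$$P_j(\cos\vartheta,\sin\vartheta)=\sum_{l=0}^j\binom jl\cos^{j-l}\vartheta\,\sin^l\vartheta\int x^{j-l}y^l\,\mathrm d(\mu-\nu).$$
Thus contact of order $k+1$ in a direction is equivalent to the vanishing there of every $P_j$ together with its first $k$ angular derivatives.

No pair in $\mathcal S_\rho$ has such a contact. At each point of $\mathcal S_\rho\times\mathbb S^1$, some derivative $\partial_\vartheta^iP_j$ with $0\le i\le k$ is therefore nonzero. In the weak topology, this set is compact and these derivatives are jointly continuous. So it is covered by finitely many products of an open set of pairs with an arc, on each of which one fixed derivative has absolute value at least some $\eta>0$.

We use the sublevel set estimate [3, Section 2]: if $i\ge1$ and $|f^{(i)}|\ge\eta$ on an interval, then $\{|f|\le t\}$ has length at most $C_i(t/\eta)^{1/i}$ in that interval. When $i=0$, the set is empty for $t<\eta$. Together with (3), this gives
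$$\sigma\{w\le t\}\lesssim t^{1/k}\qquad\text{for all }t>0,\text{ uniformly on }\mathcal S_\rho.\tag{10}$$

The growth hypothesis implies $\phi(x)/x^q\lesssim\phi(y)/y^q$ for $1\le x\le y$. Hence, for $\omega(h)\le t\le1$,
$$hG(t)\lesssim\omega(h)^p\,\big(\omega(h)/t\big)^{q-p}.$$
By (10), and since $k(q-p)>1$,
$$\int\Big(\frac{\omega(h)}{t_\theta}\Big)^{q-p}\mathrm d\sigma\le\int_0^1\sigma\big\{w\le4\omega(h)x^{-1/(q-p)}\big\}\,\mathrm dx\lesssim\omega(h)^{1/k}.$$
Now (7) gives $R_{n,m}^{\mathrm{plug}}(\rho)\lesssim\omega(h)^{p+1/k}$.

### D.3 Lower bound for $\rho<\rho_k$

After a rotation, we may take a pair $(\mu,\nu)$ with contact of order $k$ in the direction $e_1$ and with $\operatorname{SOW}_{\phi,p}(\mu,\nu)>\rho$. We modify it twice. Both changes can be made arbitrarily small in the weak topology, so the strict inequality persists.

*Step 1: removing the other blind directions.* Since $\mu\ne\nu$, some $P_{j_0}$ is not identically zero, and it has finitely many zeros on the circle. Take distinct $\alpha,\beta\in\mathcal P(B)$ on the $y$-axis with equal moments up to order $\max\{j_0,k\}$. Replace the pair by
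$$\big((1-\eta)\mu+\eta\alpha,\ (1-\eta)\nu+\eta\beta\big).$$
This preserves the contact and multiplies $P_{j_0}$ by $1-\eta$. Every blind direction of the new pair is therefore one of these finitely many zeros.

For each such zero $\theta\ne\pm e_1$, the difference of the projections is affine in $\eta$ and nonzero at $\eta=1$. It vanishes for at most one value of $\eta$. So we can choose $\eta$ small such that $\pm e_1$ are the only blind directions. We keep the notation $(\mu,\nu)$.

*Step 2: smoothing and adding two atoms.* Fix a small $\varepsilon>0$. Dilate both measures by $1-4\varepsilon$. Convolve them in the $x$-variable with a smooth probability density supported in $[-\varepsilon,\varepsilon]$, whose distribution function we denote by $H_\varepsilon$. Multiply the results by $1-3\varepsilon$ and add to each
$$\varepsilon\big[\operatorname{Unif}(Je_1)+\delta_{(1-\varepsilon)e_1}+\delta_{e_1}\big],\qquad J=[-1+2\varepsilon,\,1-2\varepsilon].$$
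Call the resulting pair $(\mu_0,\nu_0)$. It lies in $\mathcal P(B)^2$.

These operations create no blind direction. Indeed, the Fourier transform of each projected difference is entire, and it is only rescaled and multiplied by a nonzero entire function.

Let $\tau=\theta_2/\theta_1$ satisfy $|\tau|\le\varepsilon$, and divide both projections by $\theta_1$. All mass except the two added atoms then lies in $J$. At a point $z$, the two distribution functions differ by
$$(1-3\varepsilon)\int H_\varepsilon\big(z-(1-4\varepsilon)(x+\tau y)\big)\,\mathrm d(\mu-\nu)(x,y).$$
By the contact condition and the Weierstrass theorem, $\int f(x)y^l\,\mathrm d(\mu-\nu)=0$ for all continuous $f$ and all $l<k$. Taylor's formula in $\tau$ therefore bounds the difference by $\mathcal O(|\tau|^k)$, uniformly in $z$. Lemma 4 gives
$$\operatorname W_\phi(\mu_0^\theta,\nu_0^\theta)\lesssim|\tau|^k.\tag{11}$$

*Step 3: moving mass.* For $0<v\le\varepsilon/2$, obtain $\mu_v$ from $\mu_0$ by moving mass $v$ from $(1-\varepsilon)e_1$ to $e_1$. Define $w_v$ and $T(v)$ for the family $(\mu_v,\nu_0)$ as in Appendix C.

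If $|\tau|\le\varepsilon$, the two rescaled atoms lie to the right of $J$. The quantile gap of the rescaled unperturbed pair thus vanishes on $(1-2\varepsilon,1)$. The transfer changes the gap only on a subinterval of length $v$, where it becomes $\varepsilon$. Hence
$$w_v\ge\max\{w_0,\ \varepsilon|\theta_1|\,\omega(v)\}.$$
By (11), $w_0$ is at most half of the second term on an arc $|\tau|\le c\,\omega(v)^{1/k}$.

In all remaining directions, $w_0$ is bounded away from zero, by continuity and the absence of other blind directions. There Lemma 6 gives $|w_v^p-w_0^p|\lesssim v$. Altogether,
$$T(v)-T(0)\ge c'\omega(v)^{p+1/k}-Cv.$$

The growth hypothesis gives $v\lesssim\omega(v)^q$. Since $q>p+1$, the last term is negligible as $v\to0$.

Take $v=\varepsilon h/2$. For large $n$, both pairs lie in $\mathcal S_\rho$ and $T(v)-T(0)\gtrsim\omega(h)^{p+1/k}$. Finally, $\chi^2(\mu_v\|\mu_0)=2v^2/\varepsilon\le1/(2n)$, so (8) completes the proof. ∎
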